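\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\vspace{0.15in}}

\begin{document}

\title{\bf Short Proofs of Classification and Regression Error Bounds for Inhomogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of Ganesan's theorem that universal classifiers attain the Bayes error on independent data whose label probabilities converge on average. The proof uses the triangle inequality, the variance of a sum and the outer regularity of a measure. It also replaces uniform convergence by convergence in~\(L^1\) and removes the hypothesis that the limiting label probability avoids~\(\frac12.\) For the companion theorem on regression, we show that a tail condition is missing from the original statement, and we prove the corrected statement by a counting argument. We close with consequences for wireless networks.
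\end{abstract}

\section{Introduction}\label{intro}

A basic question in classification and regression is whether a rule that is given no information about the law of the data can predict as well as the Bayes rule. For independent and identically distributed (i.i.d.) data the answer is yes, by Stone's theorem~\cite{stone}; see also~\cite{dev}. Beyond the i.i.d.\ case, we refer to~\cite{shs} for processes obeying a law of large numbers, and to~\cite{dinh} for smooth label probabilities that converge at a prescribed rate.

Recently, Ganesan~\cite{gan} considered independent data whose label probabilities~\(h_i\) approach a function~\(h\) in a uniform Ces\`aro sense. The main result there (\cite[Theorem 3.1]{gan}) is that the best average error probability, over all rules or over universal rules, equals the Bayes error for~\(h,\) and that one universal rule attains it if the set~\(\{h=\frac12\}\) is null. The proof studies a majority vote in a shrinking ball around each point. It uses two differentiation theorems for Radon measures, Chernoff bounds, the Borel--Cantelli lemma and a case analysis of a rule that tosses a coin near ties.

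Two other routes are available. One can compare the labels with i.i.d.\ labels, which requires a consistency theorem such as Stone's together with a stability estimate for the rule. Or, if randomized rules are allowed, one can deduce the upper bound, with no condition on~\(\{h=\frac12\},\) from a theorem of Hanneke~\cite{han} on arbitrary label sequences. That theorem applies the Hedge algorithm, restarted on growing blocks, to a countable dense family of classifiers (compare~\cite{glm}), and rests on a high probability regret bound.

In this paper, we prove the whole of Ganesan's main theorem without any of these tools. The error probability of a classifier at time~\(i\) is its~\(L^1\) distance from~\(h_i,\) so the drift of the labels is handled for all classifiers at once by the triangle inequality. It is then enough to choose, from a slowly growing list, the classifier with the fewest mistakes so far. We never estimate~\(h\) at a point, and so the value~\(\frac12\) needs no separate treatment.

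The ingredients are classical, and our contribution is to show that they suffice. Minimizing the empirical error over growing classes goes back to Vapnik and Chervonenkis (see~\cite[Chapters 8 and 18]{dev}), countable dense families are used in~\cite{han}, and charging drift as an additive error is standard (see~\cite{mohri}). Our regression argument follows the idea of Kulkarni and Posner~\cite{kp} that time averaged risks are controlled by covering numbers, whatever the sample points. Cell averages on a refining partition are studied sequentially in~\cite{ko}.

Section~\ref{sec_reg} treats regression. Section~\ref{sec_class}, which can be read on its own, states and proves the main theorem. Section~\ref{sec_conc} contains applications and a further bound.

\section{Regression of Inhomogeneous Data}\label{sec_reg}

Let~\(Y_i=h(X_i)+N_i\) for~\(i\ge1,\) where~\(h:\mathbb{R}^d\to\mathbb{R}\) is unknown,~\(X_i\) has density~\(f_i\) and the noise~\(N_i\) has mean zero and finite variance~\(\sigma_N^2.\) The variables~\(X_1,N_1,X_2,N_2,\ldots\) are mutually independent. A \emph{regressor} computes an estimate~\(Z_i\) of~\(Y_i\) from~\(X_i\) and the pairs~\((X_j,Y_j),\ j<i.\) It is \emph{universal} if its definition does not involve the law of the data, and \emph{consistent} if
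\begin{equation}\label{cons}
\frac1n\sum_{i=1}^n\mathbb{E}(Y_i-Z_i)^2\longrightarrow\sigma_N^2.
\end{equation}
For integers~\(R\ge1,\) put~\(Q_R:=[-R,R)^d.\)

\begin{theorem}\label{thm_reg}
Consider the models in which~\(h\) is uniformly continuous and
\begin{equation}\label{f_cond}
\sup_x\left|\frac1n\sum_{i=1}^nf_i(x)-f(x)\right|\longrightarrow0
\end{equation}
for some density~\(f.\)

\((a)\) There is a universal regressor that is consistent whenever~\(h\) is bounded or, more generally,
\begin{equation}\label{tail}
\lim_{R\to\infty}\limsup_n\frac1n\sum_{i=1}^n\mathbb{E}\left[h(X_i)^2\ind(X_i\notin Q_R)\right]=0.
\end{equation}

\((b)\) No universal regressor is consistent for all these models, even if~\(f\) is required to be uniformly continuous and the noise to be bounded.
\end{theorem}

Theorem~2.1 of~\cite{gan} is stated without a tail condition, and part~\((b)\) shows that one is needed. The last step of the proof there bounds the contribution of an exceptional set by its probability, which presupposes a bounded squared error.

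\medskip
\emph{Proof of Theorem~\ref{thm_reg}}: \((a)\) Let~\(r_i\) be the smallest integer power of~\(2\) that is at least~\(i^{-1/(2d)}.\) Partition~\(\mathbb{R}^d\) into the half open dyadic cubes of side~\(r_i,\) and let~\(K_i\) be the number of~\(j<i\) for which~\(X_j\) lies in the same cube as~\(X_i.\) Let~\(Z_i\) be the mean of the corresponding~\(Y_j,\) with~\(Z_i=0\) if~\(K_i=0.\)

Let~\(\omega_i\) be the supremum of the oscillations of~\(h\) on these cubes. By uniform continuity,~\(\omega_i\) is finite and tends to zero. Given~\(X_1,\ldots,X_i,\) the second moment of~\(Z_i-h(X_i)\) is at most~\(\omega_i^2+\sigma_N^2/K_i\) if~\(K_i\ge1\) and equals~\(h(X_i)^2\) if~\(K_i=0.\) Since~\(N_i\) is centred and independent of~\((X_i,Z_i),\) we get with~\(W:=h^2+2\sigma_N^2\) that
\begin{equation}\label{one_step}
\mathbb{E}(Y_i-Z_i)^2-\sigma_N^2=\mathbb{E}(Z_i-h(X_i))^2\le\omega_i^2+\mathbb{E}\frac{W(X_i)}{K_i+1}.
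\end{equation}

The set~\(Q_R\) consists of at most~\((2R)^d\sqrt n\) cubes of side~\(r_n.\) If~\(i\le n\) and~\(X_i\) is the~\(t^{th}\) point to fall in one of them, then~\(K_i+1\ge t,\) because the partitions are nested. Summing a harmonic series in each cube gives
\[
\sum_{i=1}^n\frac{\ind(X_i\in Q_R)}{K_i+1}\le(2R)^d\sqrt n\,(1+\log n)=o(n).
\]
As~\(W\) is bounded on~\(Q_R,\) averaging~(\ref{one_step}) yields, for each fixed~\(R,\)
\[
0\le\frac1n\sum_{i=1}^n\mathbb{E}(Y_i-Z_i)^2-\sigma_N^2\le o(1)+\frac1n\sum_{i=1}^n\mathbb{E}\left[W(X_i)\ind(X_i\notin Q_R)\right].
\]
By~(\ref{f_cond}) we have~\(\frac1n\sum_{i\le n}\mathbb{P}(X_i\notin Q_R)\to1-\int_{Q_R}f,\) which tends to zero as~\(R\to\infty.\) In particular, every bounded~\(h\) satisfies~(\ref{tail}). Letting~\(n\to\infty\) and then~\(R\to\infty,\) and using~(\ref{tail}), we obtain~(\ref{cons}).

\((b)\) Take~\(d=1\) and let every~\(f_i\) be the standard Cauchy density~\(f.\) (For larger~\(d,\) append independent Gaussian coordinates.) From the same~\(X_i\) and~\(N_i,\) with any bounded noise, form responses~\(Y_i^{\pm}\) using the two functions~\(h^{\pm}(x)=\pm\max(x,0).\) On the event~\(\{X_1,\ldots,X_n\le0<X_{n+1}\},\) a universal regressor has the same input in both models and so returns the same value~\(Z_{n+1}.\) On this event,
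\[
(Y^+_{n+1}-Z_{n+1})^2+(Y^-_{n+1}-Z_{n+1})^2\ge\tfrac12(Y^+_{n+1}-Y^-_{n+1})^2=2X_{n+1}^2.
\]
The two mean squared errors at time~\(n+1\) therefore sum to at least~\(2^{1-n}\int_0^\infty x^2f(x)dx=\infty.\) So in one of the two models infinitely many terms in~(\ref{cons}) are infinite.\qed

\section{Classification of Inhomogeneous Data}\label{sec_class}

Let~\((X_i,Y_i),\ i\ge1,\) be independent pairs in~\(\mathbb{R}^d\times\{0,1\}.\) The~\(X_i\) have a common law~\(\mu,\) which is arbitrary, and
\[
h_i(x):=\mathbb{P}(Y_i=1\mid X_i=x).
\]
This includes deterministic labels~\(Y_i=h_i(X_i).\) We write~\(\|v\|:=\int|v|\,d\mu.\)

A \emph{classification rule} is a sequence of measurable~\(\{0,1\}\)-valued functions
\[
g_n(x)=g_n(x;X_1,Y_1,\ldots,X_n,Y_n),\qquad n\ge1.
\]
It is \emph{universal} if its definition involves neither~\(\mu\) nor the~\(h_i.\) Following~\cite{gan}, put
\[
\varepsilon_n:=\mathbb{P}\left(Y_{n+1}\ne g_n(X_{n+1})\right),\qquad T_n:=\frac1n\sum_{i=1}^n\varepsilon_i.
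\]
Let~\(E^*\) be the infimum of~\(\liminf_nT_n\) over all rules and let~\(U^*\) be the infimum of~\(\limsup_nT_n\) over universal rules. A universal rule attaining~\(U^*\) is called \emph{universally consistent}. Finally, for a measurable~\(h:\mathbb{R}^d\to[0,1],\) define the Bayes error and the average drift by
\[
L^*:=\int\min(h,1-h)\,d\mu,\qquad\Delta_n:=\frac1n\sum_{i=1}^n\|h_i-h\|.
\]

\begin{theorem}\label{thm_main}
There is a deterministic universal rule~\(\{u_n\}\) with the following property. Whenever~\(\Delta_n\to0,\) every rule satisfies~\(\liminf_nT_n\ge L^*\) and~\(\{u_n\}\) satisfies~\(T_n\to L^*.\) In particular,~\(E^*=U^*=L^*\) and~\(\{u_n\}\) is universally consistent.
\end{theorem}

The hypothesis of~\cite[Theorem 3.1]{gan} is
\begin{equation}\label{sup_cond}
\sup_x\frac1n\sum_{i=1}^n|h_i(x)-h(x)|\longrightarrow0,
\end{equation}
and this supremum is at least~\(\Delta_n.\) So Theorem~\ref{thm_main} contains both assertions of that result. The extra hypothesis~\(\mu(h=\frac12)=0\) of its second assertion is not needed.

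The rule is as follows. List as~\(\phi_1,\phi_2,\ldots\) the indicators of all finite unions of open balls with rational centres and radii. Let
\[
M_n(\phi):=\frac1n\sum_{i=1}^n\ind(Y_i\ne\phi(X_i)),
\]
and \emph{let~\(u_n\) be the first of the~\(\phi_j,\ j\le n^{1/4},\) that minimizes~\(M_n.\)}

For a fixed measurable~\(\phi:\mathbb{R}^d\to\{0,1\},\) the probability that~\(Y_i\ne\phi(X_i)\) given~\(X_i=x\) is~\(h_i(x)\) if~\(\phi(x)=0\) and~\(1-h_i(x)\) if~\(\phi(x)=1.\) Hence~\(\mathbb{P}(Y_i\ne\phi(X_i))=\|\phi-h_i\|,\) and the triangle inequality gives
\begin{equation}\label{key}
\Big|\,\mathbb{P}(Y_i\ne\phi(X_i))-\|\phi-h\|\,\Big|\le\|h_i-h\|.
\end{equation}
We apply~(\ref{key}) twice: to the past data in the next lemma, and to the new data point in the proof of the theorem.

\begin{lemma}\label{lem}
If~\(j\le n^{1/4},\) then~\(\mathbb{E}\|u_n-h\|\le\|\phi_j-h\|+2\Delta_n+n^{-1/4}.\)
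\end{lemma}

\emph{Proof of Lemma~\ref{lem}}: Each~\(M_n(\phi_l)\) is a mean of~\(n\) independent indicators, so its standard deviation is at most~\(\frac{1}{2\sqrt n}.\) Therefore
\[
D:=\sum_{l\le n^{1/4}}\left|M_n(\phi_l)-\mathbb{E}M_n(\phi_l)\right|\quad\text{satisfies}\quad\mathbb{E}D\le\tfrac12n^{-1/4}.
\]
Averaging~(\ref{key}) over~\(i\le n\) shows that~\(M_n(\phi_l)\) is within~\(D+\Delta_n\) of~\(\|\phi_l-h\|\) for every~\(l\le n^{1/4}.\) Since~\(u_n\) is one of these~\(\phi_l,\)
\[
\|u_n-h\|\le M_n(u_n)+D+\Delta_n\le M_n(\phi_j)+D+\Delta_n\le\|\phi_j-h\|+2D+2\Delta_n.
\]
Now take expectations.\qed

\emph{Proof of Theorem~\ref{thm_main}}: Let~\(\{g_n\}\) be any rule. Given the first~\(i\) pairs,~\(g_i\) is a fixed function and the law of~\((X_{i+1},Y_{i+1})\) is unchanged. So by~(\ref{key}),~\(\varepsilon_i\) is within~\(\|h_{i+1}-h\|\) of~\(\mathbb{E}\|g_i-h\|,\) and
\begin{equation}\label{avg}
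\left|T_n-\frac1n\sum_{i=1}^n\mathbb{E}\|g_i-h\|\right|\le\frac{n+1}{n}\Delta_{n+1}\longrightarrow0.
\end{equation}
Since~\(|g_i-h|\ge\min(h,1-h)\) pointwise, we get~\(\liminf_nT_n\ge L^*.\)

For the upper bound let~\(B:=\{h>\frac12\},\) so that~\(\|\ind_B-h\|=L^*,\) and fix~\(\zeta>0.\) Every Borel probability measure on~\(\mathbb{R}^d\) is outer regular (\cite[Theorem 1.1]{bill}), so there is an open set~\(G\supseteq B\) with~\(\mu(G\setminus B)<\zeta.\) This set is a countable union of rational open balls, and finitely many of them cover all of it except for measure less than~\(\zeta.\) Thus some~\(\phi_j\) has~\(\|\phi_j-\ind_B\|<2\zeta.\) For the rule~\(\{u_n\},\) Lemma~\ref{lem} and~(\ref{avg}) now give
\[
\limsup_nT_n\le\limsup_n\mathbb{E}\|u_n-h\|\le\|\phi_j-h\|\le L^*+2\zeta.
\]
The rule does not depend on~\(\zeta,\) so~\(T_n\to L^*.\)\qed

\section{Applications and Future Directions}\label{sec_conc}

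We return to the two wireless network problems proposed in~\cite{gan}.

\subsection*{Regression Application}
A node arriving at location~\(X_i\) estimates its required transmission power~\(h(X_i)\) from the readings of earlier nodes. If~\(h\) is uniformly continuous and the network occupies a bounded region, then the tail terms in the proof of Theorem~\ref{thm_reg}\((a)\) vanish for large~\(R.\) Averaging the readings in the node's own grid cell is then consistent even without~(\ref{f_cond}).

\subsection*{Classification Application}
In a cognitive radio network,~\(h_i\) is the indicator of the region~\(B_i\) from which the~\(i^{th}\) unlicensed user would disturb the licensed user. By Theorem~\ref{thm_main}, the expected fraction of wrong decisions tends to zero as soon as~\(\frac1n\sum_{i\le n}\mu(B_i\triangle B)\to0\) for some Borel set~\(B.\) Concentric closed discs of radii~\(1+\frac1i\) satisfy this for every~\(\mu,\) although they violate~(\ref{sup_cond}).

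\subsection*{Future Directions}
Ganesan~\cite{gan} asks what is lost when the hypotheses are weakened. For any measurable~\(h:\mathbb{R}^d\to[0,1],\) put~\(\Delta:=\limsup_n\Delta_n.\) Keeping the drift terms in Lemma~\ref{lem} and in the inequality in~(\ref{avg}) gives
\[
L^*-\Delta\le E^*\le U^*\le L^*+3\Delta.
\]
We have not optimized the constant~\(3\) or the length of the list. A rate of convergence would require assumptions on how well~\(\{h>\frac12\}\) is approximated by the early members of the list.

\end{document}
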